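# A SHORT PROOF OF THE EQUILIBRIUM CERTIFICATE FOR NEURAL MEAN-FIELD GAME SOLVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural solver for a mean-field game (MFG) returns a policy and a population that may be far from equilibrium. Anonymous (2027) showed that, when both are generated from predicted values, the Bellman defect of those values gives a computable bound on exploitability. Their proof evaluates the solver's policy by telescoping and treats the best response by a separate backward induction. We prove the same theorem, under the same hypotheses, by rewriting the cost of an arbitrary policy in three lines and applying $\log t\le t-1$. The argument constructs no best response and assumes no result from dynamic programming. Together with Pinsker's inequality, the same three lines give the population-level guarantees for monotone games and improve the certified trajectory bound by a factor of $\sqrt2$.

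## 1 INTRODUCTION

Mean-field games describe many interacting agents through one representative agent and the distribution of the others (Lasry & Lions, 2007). An approximate solution is commonly judged by its exploitability, the most that one agent can save by changing policy. Evaluating this quantity means solving a control problem, which a learned solver would prefer to skip.

The Certified Equilibrium Neural Operator (CENO) of Anonymous (2027) replaces that evaluation with a certificate computed from predicted values. The main theorem of that paper, its Theorem 1, says that the certificate dominates exploitability. Although the certificate avoids the best response, its proof introduces the best-response value function and compares it with shifted predictions, backward in time. Can the proof avoid the best response as well?

It can, because the logarithm of the Gibbs formula is an equality for *every* action. It may therefore be substituted into the cost of *every* policy, which handles the solver and all its competitors in one computation. The ingredients are standard and are credited in Section 2. Our contributions are the following:

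- **A direct proof of the certificate.** We prove the full theorem from the definitions, with one shift of a summation index and one scalar inequality (Appendix A.1).
- **An exact expression for the slack.** The certificate exceeds the gain from any deviation by two explicit non-negative terms.
- **Population bounds from the same computation.** We recover Theorem 2 and Corollary 3 of Anonymous (2027), and replace the certified bound $\sqrt{2C_\theta/\tau}$ by $\sqrt{C_\theta/\tau}$.

## 2 RELATED WORK

Telescoping a value function along a trajectory underlies reward shaping (Ng et al., 1999) and the performance difference lemma (Kakade & Langford, 2002). The closest predecessor of the certificate that we know is Theorem 2 of Xie & Jiang (2020). For discounted problems without entropy, it bounds the loss of a greedy policy by a difference of two averaged Bellman residuals. With entropy, taking logarithms in the Gibbs formula and summing along arbitrary actions is the path consistency idea of Nachum et al. (2017), which we borrow. For exact values, it gives the known expression of suboptimality as a KL divergence (Mei et al., 2020; O'Donoghue, 2022), the zero-defect case of our Eq.(11). For inexact values, Garg et al. (2021) observe that a Gibbs policy is optimal for an implied reward, and Xie et al. (2024) give a related regret decomposition for deterministic transitions. Our population bounds use the crosswise comparison of Lasry & Lions (2007) and Pinsker's inequality, as do those of Anonymous (2027). We claim no new technique. The saving comes from keeping the defect in the path consistency relation, so that no separate optimality argument remains.

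## 3 PRELIMINARIES

### 3.1 Finite-State Games and Gibbs Policies

The setting is that of Anonymous (2027). The state space $\mathcal X$ and the nonempty action sets $\mathcal A(x)$ are finite. An instance consists of a horizon $H$, a temperature $\tau>0$, an initial law $m_0$, population-independent kernels $P_h(y\mid x,a)$, and real costs $c_h(x,a)$, $f_h(x,m_h)$ and $g(x)$. Sums over $h$ run from $0$ to $H-1$, and $\langle u,v\rangle=\sum_xu(x)v(x)$.

A Markov policy $\pi$ generates $X_0\sim m_0$, $A_h\sim\pi_h(\cdot\mid X_h)$ and $X_{h+1}\sim P_h(\cdot\mid X_h,A_h)$. Let $d_h^\pi$ be the law of $X_h$. Against a population trajectory $m=(m_0,\dots,m_H)$, the policy costs

$$\mathcal J_m(\pi)=\mathbb E_\pi\Big[\sum_h\big(c_h(X_h,A_h)+f_h(X_h,m_h)+\tau\log\pi_h(A_h\mid X_h)\big)+g(X_H)\Big].\tag{1}$$

Expectations are sums over trajectories of positive probability, so $\pi$ may give some actions probability zero.

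Given $m$ and any functions $\phi_0,\dots,\phi_H:\mathcal X\to\mathbb R$ with $\phi_H=g$, set

$$\begin{aligned}Q_h(x,a)&=c_h(x,a)+f_h(x,m_h)+\sum_yP_h(y\mid x,a)\phi_{h+1}(y),\\ \bar\phi_h(x)&=-\tau\log\sum_{a\in\mathcal A(x)}e^{-Q_h(x,a)/\tau}.\end{aligned}\tag{2}$$

The *Gibbs policy* and the *Bellman defect* of $(m,\phi)$ are

$$\sigma_h(a\mid x)=e^{(\bar\phi_h(x)-Q_h(x,a))/\tau},\qquad r_h(x)=\phi_h(x)-\bar\phi_h(x).\tag{3}$$

For any policy $\pi$ and any strictly positive policy $\sigma$, we abbreviate

$$K(\pi,\sigma)=\mathbb E_\pi\sum_h\log\frac{\pi_h(A_h\mid X_h)}{\sigma_h(A_h\mid X_h)}.\tag{4}$$

### 3.2 Equilibrium and Exploitability

A pair $(\pi,m)$ is *forward-consistent* if $d_h^\pi=m_h$ for all $h$. Its exploitability is

$$\mathrm{Expl}_\tau(\pi,m)=\mathcal J_m(\pi)-\min_{\pi'}\mathcal J_m(\pi')\ge0.$$

The minimum exists because $\mathcal J_m$ is continuous on a compact set. An *equilibrium* is a forward-consistent pair with zero exploitability.

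## 4 METHODOLOGY

### 4.1 Solution Construction

CENO's network, with parameters $\theta$, outputs functions $\hat\phi_1,\dots,\hat\phi_{H-1}$, which we treat as arbitrary. Put $\hat\phi_H=g$ and $\hat m_0=m_0$. At step $h$, Eqs.(2)–(3) turn $\hat m_h$ and $\hat\phi_{h+1}$ into a Gibbs policy $\hat\pi_h$, and the population advances by

$$\hat m_{h+1}(y)=\sum_{x,a}\hat m_h(x)\hat\pi_h(a\mid x)P_h(y\mid x,a).\tag{5}$$

This is the recursion for the law of $X_h$ under $\hat\pi$, so $\hat m_h=d_h^{\hat\pi}$. CENO also sets $\hat\phi_0=\bar\phi_0$, although our proof allows any $\hat\phi_0$. We write $\hat r_h$ for the defect of $(\hat m,\hat\phi)$.

### 4.2 Equilibrium Certificate

Let $\mathcal R_0=\operatorname{supp}(m_0)$, and let $\mathcal R_{h+1}$ consist of the states $y$ with $P_h(y\mid x,a)>0$ for some $x\in\mathcal R_h$ and $a\in\mathcal A(x)$. By this definition, $X_h\in\mathcal R_h$ almost surely under every policy. In particular, $\hat m_h$ vanishes outside $\mathcal R_h$. The certificate is

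$$C_\theta=\sum_h\Big(\max_{\mathcal R_h}\hat r_h-\langle\hat m_h,\hat r_h\rangle\Big).\tag{6}$$

Substituting the Gibbs formula into Eq.(1) splits the cost of any policy $\pi$ into a common constant, minus the defect that $\pi$ collects, plus $\tau K(\pi,\hat\pi)$. The last term is non-negative and vanishes at $\hat\pi$. A deviating agent can thus gain only by collecting more defect than the population does, and $C_\theta$ bounds that excess.

**Theorem 1 (Equilibrium Certificate; Anonymous, 2027).** *For every instance and every $\theta$,*

$$0\le\mathrm{Expl}_\tau(\hat\pi,\hat m)\le C_\theta.\tag{7}$$

*Hence $(\hat\pi,\hat m)$ is an equilibrium whenever $C_\theta=0$.*

Appendix A.1 contains the complete proof. It shows that every policy $\pi$ satisfies

$$C_\theta-\big[\mathcal J_{\hat m}(\hat\pi)-\mathcal J_{\hat m}(\pi)\big]=\underbrace{\tau K(\pi,\hat\pi)}_{\ge0}+\underbrace{\sum_h\mathbb E_\pi\Big[\max_{\mathcal R_h}\hat r_h-\hat r_h(X_h)\Big]}_{\ge0}.\tag{8}$$

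The slack $C_\theta-\mathrm{Expl}_\tau(\hat\pi,\hat m)$ is therefore the minimum of the right side over $\pi$.

### 4.3 From the Certificate to Population-Level Guarantees

For distributions $\nu,\nu'$ on $\mathcal X$, let

$$\mathcal M_h(\nu,\nu')=\langle\nu-\nu',\,f_h(\cdot,\nu)-f_h(\cdot,\nu')\rangle.$$

The interaction is *monotone* if every $\mathcal M_h$ is non-negative. Applying the same cost splitting at an equilibrium, where the defect is zero, produces a second divergence with its arguments reversed. Each divergence controls the population error, and keeping both improves the constant.

**Theorem 2 (Population-Level Certificate).** *If the interaction is monotone and $(\pi^\star,m^\star)$ is an equilibrium starting from $m_0$, then*

$$\max_{0\le h\le H}\|\hat m_h-m_h^\star\|_1\le\min\left\{\sqrt{\frac{2\,\mathrm{Expl}_\tau(\hat\pi,\hat m)}{\tau}},\ \sqrt{\frac{C_\theta}{\tau}}\right\}.\tag{9}$$

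**Corollary 3 (Accumulated Population Error).** *If also $\mathcal M_h(\nu,\nu')\ge\mu\|\nu-\nu'\|_2^2$ for some $\mu>0$ and all $h,\nu,\nu'$, then*

$$\mu\sum_h\|\hat m_h-m_h^\star\|_2^2\le\mathrm{Expl}_\tau(\hat\pi,\hat m)\le C_\theta.\tag{10}$$

The first bound in Eq.(9) and the corollary are due to Anonymous (2027). The second bound sharpens their $\sqrt{2C_\theta/\tau}$. Both statements are proved in Appendix A.2.

## 5 COMPARISON OF PROOFS

We compare our argument with the original proof and with the two shortest routes to Theorem 1 that we know from earlier work.

**The original proof.** Anonymous (2027, Eqs.(65)–(92)) first averages the Gibbs formula under $\hat\pi$ and telescopes. Since the result applies only to $\hat\pi$, competitors require a second argument. That argument uses shifted values, the shift rule and monotonicity of the Bellman map, a backward induction, and the theorem that the soft Bellman recursion computes the optimal cost. Leaving the Gibbs formula unaveraged removes this second argument entirely.

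**Telescoping with greedy policies.** Xie & Jiang (2020) telescope $\sum_a\pi(a\mid x)Q(x,a)$, a function that depends on the policy being evaluated. The two policies then have different initial terms and different residuals. Greediness is used three times to reconcile them: once for the initial terms and once for each residual. To reach Theorem 1, one must also replace greediness by the variational formula for log-sum-exp and convert state-action residuals into state defects. We telescope the same function for all policies, so the initial terms and defects agree from the start. This route is the nearest to ours, and the saving over it is smaller than over the original proof.

**Implied costs.** Following Garg et al. (2021), one can note that $\hat\phi$ solves the Bellman equations exactly for the costs $c_h+f_h+\hat r_h$, and conclude that $\hat\pi$ is optimal for them. Theorem 1 follows quickly. However, this conclusion invokes the soft Bellman optimality theorem, which carries the difficulty. Our computation needs neither that theorem nor a second control problem.

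Table 1: What each route to Theorem 1 requires.

| Route | Source of optimality | Auxiliary constructions |
|---|---|---|
| Original proof | Soft Bellman optimality and backward comparison | Best-response values, shifted values |
| Greedy telescoping, adapted | Variational formula, in three places | Policy-dependent values and residuals |
| Implied costs | Soft Bellman optimality | A modified control problem |
| Appendix A.1 | $\log t\le t-1$, in one place | None |

The one analytic fact that we retain is itself a case of Theorem 1. Take one state, $H=1$, $f_0=g=0$, and $c_0(a)=-\tau\log q(a)$ for a positive distribution $q$. Then $\hat\pi=q$ and $C_\theta=0$, and the theorem says exactly that $\mathrm{KL}(p\|q)\ge0$ for every $p$.

## 6 CONCLUSION

The equilibrium certificate follows from one formula for the cost of an arbitrary policy. That formula also identifies the certificate's slack and gives the population bounds with a smaller constant. As in the original results, we assume a positive temperature and population-independent transitions, and the population bounds require monotonicity.

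## A THEORETICAL APPENDIX

Inside an expectation, a function with index $h$ is evaluated at $X_h$ or $(X_h,A_h)$.

### A.1 Proof of the Equilibrium Certificate

*Proof of Theorem 1.* Let $(m,\phi)$ have Gibbs policy $\sigma$ and defect $r$. For every policy $\pi$,

$$\begin{aligned}\mathcal J_m(\pi)&=\mathbb E_\pi\Big[\sum_h\big(Q_h-\phi_{h+1}+\tau\log\pi_h\big)+\phi_H\Big]\\&=\mathbb E_\pi\Big[\phi_0+\sum_h\big(Q_h-\phi_h+\tau\log\pi_h\big)\Big]\\&=\langle m_0,\phi_0\rangle-\sum_h\mathbb E_\pi[r_h]+\tau K(\pi,\sigma).\end{aligned}\tag{11}$$

The first line uses $\phi_H=g$ and $\mathbb E_\pi[Q_h]=\mathbb E_\pi[c_h+f_h+\phi_{h+1}]$, from Eq.(2). The second shifts the index of $\phi$. The third uses $Q_h-\phi_h=-r_h-\tau\log\sigma_h$, from Eq.(3).

Take $(m,\phi)=(\hat m,\hat\phi)$, so that $\sigma=\hat\pi$. At $\pi=\hat\pi$, Eq.(11) reads $\mathcal J_{\hat m}(\hat\pi)=\langle m_0,\hat\phi_0\rangle-\sum_h\langle\hat m_h,\hat r_h\rangle$. Subtracting this from Eq.(11) and adding $C_\theta$ gives Eq.(8).

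The last term of Eq.(8) is non-negative because $X_h\in\mathcal R_h$. So is $K(\pi,\hat\pi)$, because $\log t\le t-1$ gives

$$\mathbb E_\pi\Big[\log\frac{\hat\pi_h}{\pi_h}\,\Big|\,X_h\Big]\le\Big(\sum_{a:\,\pi_h(a\mid X_h)>0}\hat\pi_h(a\mid X_h)\Big)-1\le0.$$

Thus $\mathcal J_{\hat m}(\hat\pi)-\mathcal J_{\hat m}(\pi)\le C_\theta$ for every $\pi$, which proves Eq.(7). If $C_\theta=0$, the forward-consistent pair $(\hat\pi,\hat m)$ has zero exploitability and is an equilibrium. □

### A.2 Proof of the Population-Level Guarantees

We use Pinsker's inequality: distributions $p,q$ on a finite set satisfy $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$, with natural logarithms (Cover & Thomas, 2006, Lemma 11.6.1). The initial law and the kernels cancel in the ratio of two trajectory probabilities, so $K(\pi,\sigma)$ is the KL divergence between the trajectory laws of $\pi$ and $\sigma$. Since taking marginals cannot increase $\ell_1$ distance,

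$$\|d_h^\pi-d_h^\sigma\|_1^2\le2K(\pi,\sigma),\qquad0\le h\le H.\tag{12}$$

*Proof of Theorem 2.* Write

$$\delta=\max_{0\le h\le H}\|\hat m_h-m_h^\star\|_1,\qquad D=\sum_h\mathcal M_h(\hat m_h,m_h^\star)\ge0.$$

With $m=m^\star$, define $\phi$ backward by $\phi_H=g$ and $\phi_h=\bar\phi_h$, and let $\sigma$ be its Gibbs policy. The defect is zero, so Eq.(11) gives

$$\mathcal J_{m^\star}(\pi)-\mathcal J_{m^\star}(\sigma)=\tau K(\pi,\sigma)\quad\text{for every }\pi.\tag{13}$$

Because $\pi^\star$ minimizes $\mathcal J_{m^\star}$, we get $K(\pi^\star,\sigma)\le0$. By Eq.(12), $d_h^\sigma=m_h^\star$ for all $h$.

Next, Eq.(1) shows that every policy satisfies

$$\mathcal J_{\hat m}(\pi)-\mathcal J_{m^\star}(\pi)=\sum_h\big\langle d_h^\pi,\,f_h(\cdot,\hat m_h)-f_h(\cdot,m_h^\star)\big\rangle.$$

Subtract the case $\pi=\sigma$ from the case $\pi=\hat\pi$ and use Eq.(13):

$$D+\tau K(\hat\pi,\sigma)=\mathcal J_{\hat m}(\hat\pi)-\mathcal J_{\hat m}(\sigma).$$

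The right side is at most $\mathrm{Expl}_\tau(\hat\pi,\hat m)$ by definition, and at most $C_\theta-\tau K(\sigma,\hat\pi)$ by Eq.(8). By Eq.(12), both $K(\hat\pi,\sigma)$ and $K(\sigma,\hat\pi)$ are at least $\delta^2/2$. Therefore

$$D+\frac\tau2\delta^2\le\mathrm{Expl}_\tau(\hat\pi,\hat m),\qquad D+\tau\delta^2\le C_\theta.\tag{14}$$

Since $D\ge0$, Eq.(9) follows. □

*Proof of Corollary 3.* The additional hypothesis gives $D\ge\mu\sum_h\|\hat m_h-m_h^\star\|_2^2$. The first inequality of Eq.(14) and Theorem 1 then yield Eq.(10). □
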